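# Rate-Limited OCD: Distributed Online Change Detection with Provable Limits on Robustness, Delay, and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed online change detection (OCD) aims to find an attack on a linear system without moving the raw readings to one server. Triadic-OCD pursues this goal when the system matrix is uncertain, and it treats polyhedral and ellipsoidal uncertainty alike. We determine how much communication any such method can save.

Let $\gamma$ be the false alarm period and $B$ the signal range in units of the noise. The centralized order of delay, $\log\gamma$, requires $\Theta(1)$ bits per sample for a known matrix, $\Theta(\log\log B)$ for the hardest polyhedral sets, and $\Theta(\log B)$ for Euclidean balls. For balls, under rank conditions, the minimax delay is $\Theta(\kappa\log\gamma)$ with $\kappa=\max\{1,\max_l r_l\log_2B/R_l\}$. Here $r_l$ is the rank of worker $l$'s nominal block and $R_l$ is the rate of its link. For a range of large attack sizes $\rho$, the delay is $(1+o(1))\,2\kappa\ln\gamma/\rho^2$. If the states are unrestricted, no finite-rate protocol beats an alarm raised at random. The lower bounds allow unlimited interaction, memory, computation and shared randomness.

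## 1 Introduction

OCD asks for an alarm soon after a change and rarely before it. In a smart grid, the readings depend linearly on an unknown, time-varying state. The system matrix is known only approximately, and the readings are collected in separate regions.

Triadic-OCD (Huang et al., 2024) addresses this setting with column-wise uncertainty sets and an asynchronous master–worker algorithm. One of its motivations is the cost of sending data to a single server. Its analysis counts the iterations needed to evaluate one test statistic. In its experiments, the delay is about $0.67$ times the false alarm period, and it varies by about 6% among polyhedral, D-norm and ellipsoidal sets.

This leaves open what the best distributed detector can achieve. We study this question with links measured in bits, and we make three contributions.

- **Matching Bounds for Ellipsoids:** The ellipsoids used by Huang et al. are Euclidean balls. For balls we find the minimax delay up to a constant factor at every link rate, and we find its leading constant for large attacks. In effect, each worker must send its local state estimate at full precision for every sample that is used.
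- **Separation of Uncertainty Sets:** Polyhedral sets need exponentially fewer bits than balls. A known matrix needs only one bit per sample on each link.
- **Impossibility for Unrestricted States:** Huang et al. place no restriction on the states. With ball uncertainty and finite-rate links, the minimax delay is then exactly $\gamma$. This holds even if the matrix, the state and the attack vector are constant in time.

## 2 Related Work

Zhang & Wang (2018) study OCD with arbitrary states and a known matrix. Huang et al. (2024) add matrix uncertainty and asynchronous computation. The later method of Zhu et al. (2026) has a delay guarantee that is linear in $\gamma$. These works give no lower bound on communication.

In classical decentralized OCD, the sensors are independent and their distributions are known. A few bits then suffice for first-order optimal delay (Mei, 2005; Fellouris & Moustakides, 2016). In our problem, a shared unknown state couples the sensors, and this conclusion fails.

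For a single noiseless instance, the hierarchy behind our results is known. Equality has constant randomized cost. Comparing sums of $s$-bit integers costs $\Theta(\log s)$ (Nisan, 1993; Viola, 2015). Halfspaces in fixed dimension cost $\Theta(s)$ (Hatami et al., 2020). The closest result is that of Ghadiri et al. (2024), who use the spherical Radon transform to obtain the order of the cost of accurate inner products. The rank of a mixed Hessian appears in lower bounds for real-valued messages (Abelson, 1980; Blanc et al., 2026).

Single-instance bounds do not determine the delay. A detector may spread its bits over arbitrarily many noisy samples, and its false alarm probability is exponentially small. We bound the exponent of that probability per transmitted bit, with the sharp coefficient $r_l$.

Several tools are borrowed. Tensorizing a spectral bound follows Shaltiel (2003). Approximating acceptance probabilities by polynomials follows Razborov (2003) and Klauck et al. (2007). The Hilbert-matrix distribution in Appendix C is adapted from Srinivasan & Yehudayoff (2023).

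## 3 Problem Statement

The observations are
$$\mathbf y^{(t)}=\mathbf z^{(t)}+\mathbf n^{(t)},\qquad \mathbf z^{(t)}=\mathbf H^{(t)}\boldsymbol\theta^{(t)}+\mathbf a^{(t)}\mathbb 1\{t\ge t_a\},$$
with independent noise $\mathbf n^{(t)}\sim\mathcal N(0,\mathbf I_M)$. The matrix $\mathbf H^{(t)}\in\mathbb R^{M\times N}$ lies in $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_N$, where $\mathcal U_i$ constrains column $i$. We let the matrix drift within $\mathcal U$. This matches the statistic of Huang et al., which optimizes over $\mathcal U$ afresh for each sample. Our upper bounds and Theorem 6.3 also hold for a fixed matrix.

Put $\mathcal C=\{\mathbf H\boldsymbol\theta:\mathbf H\in\mathcal U,\ \boldsymbol\theta\in\mathbb R^N\}$. A mean with Euclidean norm $\|\mathbf z\|\le B$ is *normal* if $\mathbf z\in\mathcal C$, and *attacked* if $\operatorname{dist}(\mathbf z,\mathcal C)\ge\rho$. The means are normal before $t_a$, attacked from $t_a$ on, and otherwise arbitrary. Our lower bounds use only attack vectors of norm at most $3\rho/2$.

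There are $L\ge2$ workers, and worker $l$ reads a block $\mathbf y_l$ of $m_l$ coordinates. Its link to the master carries $R_l\in\{1,2,\dots\}$ bits per sampling period, counting both directions. Write $R=\min_lR_l$. Fresh shared randomness is available in each period.

- A worker's bits may depend on its readings so far, the shared randomness and the earlier bits on its link.
- The master's bits, the order in which it serves the links, and its alarm may depend on the shared randomness and all earlier bits.
- The direction of a bit is determined by the shared randomness and the earlier bits on that link. Silence is therefore not a free signal.

Let $T$ be the period of the alarm, and let $\mathcal F_t$ contain all observations and randomness up to period $t$. Following Lorden (1971), define
$$\mathrm{FAP}=\inf\mathbb E_\infty T,\qquad \mathrm{ADD}=\sup\operatorname*{ess\,sup}\mathbb E\big[(T-t_a+1)^+\mid\mathcal F_{t_a-1}\big].$$
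The infimum is over sequences of normal means. The supremum is over change times and admissible sequences. For $\gamma\ge2$, the minimax delay is
$$\mathcal D=\inf\{\mathrm{ADD}:\mathrm{FAP}\ge\gamma\}.$$
Raising the alarm with probability $1/\gamma$ in each period gives $\mathcal D\le\gamma$.

We write $\log$ for $\log_2$. Constants may depend on $\mathcal U$, on the partition of the meters, and on $\rho$ when $\rho$ is fixed. They never depend on $B$, $\gamma$ or the rates.

## 4 Geometry of the Uncertainty Sets

Suppose first that every $\mathcal U_i$ is a polytope. For $\sigma\in\{\pm1\}^N$, let $\mathcal C_\sigma$ be the convex cone generated by the sets $\sigma_i\mathcal U_i$. Then
$$\mathcal C=\bigcup_\sigma\mathcal C_\sigma,\qquad \mathcal C_\sigma=\{\mathbf z:\mathbf c^T\mathbf z\le0\ \text{for all }\mathbf c\in\mathcal V_\sigma\},$$
for finite sets $\mathcal V_\sigma$ of unit vectors. Hoffman's (1952) error bound gives $h_0>0$ such that
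$$\max_{\mathbf c\in\mathcal V_\sigma}\mathbf c^T\mathbf z\ge h_0\operatorname{dist}(\mathbf z,\mathcal C_\sigma)\qquad(\mathbf z\notin\mathcal C_\sigma).\tag{1}$$

For balls, let $\bar{\mathbf H}$ be the matrix of centers. Let $\bar{\mathbf H}_l$ consist of the rows of worker $l$, and let $\bar{\mathbf H}_{-l}$ consist of the other rows.

**Assumption 4.1.** Each $\mathcal U_i\subset\mathbb R^M$ is a closed Euclidean ball of radius $\delta_i\ge0$, and some $\delta_i$ is positive. Every matrix in $\mathcal U$ has rank $N$. For every $l$,
$$1\le r_l:=\operatorname{rank}\bar{\mathbf H}_l<m_l,\qquad \operatorname{rank}\bar{\mathbf H}_{-l}=N<M-m_l .$$

Thus each worker has a redundant meter, and the other workers observe the state with redundancy. Put $\mathbf G=\bar{\mathbf H}^T\bar{\mathbf H}$ and $\boldsymbol\delta_\sigma=(\sigma_i\delta_i)_i$.

**Lemma 4.2.** Under Assumption 4.1, the matrices $\mathbf A_\sigma=(\mathbf G-\boldsymbol\delta_\sigma\boldsymbol\delta_\sigma^T)^{-1}$ exist and are positive definite, and
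$$\mathcal C=\{\mathbf z:\|\mathbf z\|^2\le\Psi(\bar{\mathbf H}^T\mathbf z)\},\qquad\Psi(\mathbf w)=\max_\sigma\mathbf w^T\mathbf A_\sigma\mathbf w .$$
For a given value of $\bar{\mathbf H}^T\mathbf z$, the distance $\operatorname{dist}(\mathbf z,\mathcal C)$ is a nondecreasing function of $\|\mathbf z\|^2$.

*Proof.* The set $\{\mathbf H\boldsymbol\theta:\mathbf H\in\mathcal U\}$ is the ball with center $\bar{\mathbf H}\boldsymbol\theta$ and radius $\max_\sigma|\boldsymbol\delta_\sigma^T\boldsymbol\theta|$. It misses the origin when $\boldsymbol\theta\ne0$, which gives positive definiteness. The formula for $\mathcal C$ follows from
$$\min_{\boldsymbol\theta}\big[\|\mathbf z-\bar{\mathbf H}\boldsymbol\theta\|^2-(\boldsymbol\delta_\sigma^T\boldsymbol\theta)^2\big]=\|\mathbf z\|^2-\mathbf z^T\bar{\mathbf H}\mathbf A_\sigma\bar{\mathbf H}^T\mathbf z .$$
Now suppose that $\bar{\mathbf H}^T\mathbf z'=\bar{\mathbf H}^T\mathbf z$ and $\|\mathbf z'\|\le\|\mathbf z\|$. Some linear contraction fixes the range of $\bar{\mathbf H}$ pointwise, maps its orthogonal complement into itself, and sends $\mathbf z$ to $\mathbf z'$. It maps $\mathcal C$ into $\mathcal C$, so it cannot increase the distance to $\mathcal C$. ∎

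## 5 Distributed Method

A *probe* is a protocol that examines one observation vector and gives the master one output bit. Identify period $t$ with the interval $[t-1,t)$, and spread the bits of each link evenly over it. Suppose that a probe takes time at most $\tau$, where $\tau\ge1$. Suppose also that it outputs 1 with probability at most $\alpha$ on normal means, and 0 with probability at most $\alpha'$ on attacked means.

> **Algorithm 1 (Probe-CUSUM).** Set $V_0=0$. For $j=1,2,\dots$:
> 1. Run a probe during $[(j-1)\tau,j\tau)$. Use the observation and the randomness of the period in which it starts, and call the output $o_j$.
> 2. Set $X_j=o_j\ln(1/\alpha)-\ln2$ and $V_j=\max\{V_{j-1},0\}+X_j$.
> 3. Raise the alarm if $V_j\ge\ln\gamma$.

**Lemma 5.1.** If $I=(1-\alpha')\ln(1/\alpha)-\ln2>0$, then $\mathrm{FAP}\ge\gamma$ and
$$\mathrm{ADD}\le1+\tau\big(1+\ln(\gamma/\alpha)/I\big).$$

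*Proof.* Distinct probes use distinct periods. On normal means, $\mathbb Ee^{X_j}\le1$. Put $S_0=0$ and $S_j=(1+S_{j-1})e^{X_j}$. Then $S_j-j$ is a supermartingale and $S_j\ge e^{V_j}$ for $j\ge1$. Optional stopping gives $\mathrm{FAP}\ge\gamma$.

A fresh probe starts within time $\tau$ of the change. From then on, the increments are independent, have mean at least $I$, and are at most $\ln(1/\alpha)$. By optional stopping, their sum reaches $\ln\gamma$ after at most $\ln(\gamma/\alpha)/I$ probes in expectation. ∎

We use the following theorem of Viola (2015). A fixed number of parties with $s$-bit integers and shared randomness can decide whether their sum exceeds a given number, with error at most $1/100$, by broadcasting $O(\log s)$ bits. Call this a *comparison*. The master relays the broadcasts. Repetition reduces the error to $\eta$ at a cost factor $O(\log(1/\eta))$.

Below, $\rho\ge\rho_0$ for a large constant $\rho_0$. If $B<\infty$, each worker first projects its reading onto the ball of radius $B$. This does not increase its distance from the mean. For a unit vector $\mathbf c$, put $Y_{\mathbf c}=\sum_l\operatorname{round}(\mathbf c_l^T\mathbf y_l)$. Then $|Y_{\mathbf c}-\mathbf c^T\mathbf z|\le\|\mathbf n\|+L/2$.

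**Known matrix.** Let $\mathbf c$ range over an orthonormal basis of $\mathcal C^\perp$, and put $u=\rho/(2\sqrt M)$. The rule "output 1 if some $|Y_{\mathbf c}|>u$" errs with probability at most $1/20$.

To evaluate the rule, draw a shared uniform $\xi\in[0,1)$. Each worker sends $\xi$ times its integer, modulo 1, to accuracy $\eta$. The master declares $|Y_{\mathbf c}|\le u$ if the sum is within $L\eta$ of $\xi j$ modulo 1 for some integer $|j|\le u$. This is always correct when $|Y_{\mathbf c}|\le u$. Otherwise it errs with probability at most $4L\eta(2u+1)$. A small constant $\eta$ gives $\alpha=\alpha'=1/10$ and $\tau=O(1)$, even when $B=\infty$.

**Polytopes.** Output 1 if every $\mathcal V_\sigma$ contains a vector $\mathbf c$ with $Y_{\mathbf c}>h_0\rho/2$. By (1), this rule errs with probability at most $1/20$. It needs a constant number of comparisons. Hence we may take $\alpha=\alpha'=1/10$ and $\tau=O(\kappa_P)$, where
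$$\kappa_P=\max\{1,(\log\log B)/R\}.$$

**Balls.** Worker $l$ chooses an orthonormal basis whose first $r_l$ vectors span the range of $\bar{\mathbf H}_l$. It rounds its coordinates in this basis to integers, obtaining $\hat{\mathbf y}_l$, and sends the first $r_l$ of them. The master now knows $\bar{\mathbf H}^T\hat{\mathbf y}$.

The probe outputs 1 if $\operatorname{dist}(\hat{\mathbf y},\mathcal C)>\rho-\sqrt\rho$. By Lemma 4.2, this is one comparison of the integer $\sum_l\|\hat{\mathbf y}_l\|^2=O(B^2)$ with a threshold known to the master. Run it with error $e^{-\rho^2}$. Since $\|\hat{\mathbf y}-\mathbf z\|\le\|\mathbf n\|+\sqrt M/2$, Gaussian tails allow us to take, as $\rho\to\infty$,
$$\ln\frac1\alpha=(1+o(1))\frac{\rho^2}2,\qquad\alpha'=o(1),\qquad\tau=\kappa\Big(1+O\Big(\frac{\rho^2\log\log B}{\log B}\Big)\Big),\tag{2}$$
where
$$\kappa=\max\Big\{1,\ \max_l\frac{r_l\log B}{R_l}\Big\}.$$

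## 6 Theoretical Analysis

If $\mathcal C\ne\mathbb R^M$, $\rho$ is fixed and $B$ is large, even a centralized detector has delay $\Omega(\log\gamma)$ (Lorden, 1971). The following theorems measure the additional price of the links. Here $B_0$ and $c_0$ are sufficiently large constants.

**Theorem 6.1 (Known and polyhedral matrices).** Fix $\rho\ge\rho_0$, and let $B\ge B_0$.

(a) If the matrix is known, then $\mathcal D=O(\log\gamma)$ at all rates, even for $B=\infty$.

(b) If every $\mathcal U_i$ is a polytope, then $\mathcal D=O(\kappa_P\log\gamma)$.

(c) There is a system with four meters, two workers and one interval-valued entry for which $\mathcal D=\Omega(\kappa_P\log\gamma/\log(2\kappa_P))$ whenever $\gamma\ge(2\kappa_P)^{c_0}$.

**Theorem 6.2 (Minimax delay for balls).** Suppose that Assumption 4.1 holds.

(a) For fixed $\rho\ge\rho_0$, all $B\ge B_0$, all rates and all $\gamma\ge(2\kappa)^{c_0}$,
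$$\mathcal D=\Theta(\kappa\log\gamma).$$

(b) Along any sequence of parameters with $\rho\to\infty$, $\rho^3\le\log B$, $\ln\kappa=o(\rho^2)$ and $\rho^2=o(\ln\gamma)$,
$$\mathcal D=(1+o(1))\,\frac{2\kappa\ln\gamma}{\rho^2}.$$

**Theorem 6.3 (Unrestricted states).** Suppose that Assumption 4.1 holds, $B=\infty$ and $\rho\ge1$. Then $\mathcal D=\gamma$ at all finite rates. The same holds if FAP and ADD are evaluated only on matrices, states and attack vectors that are constant in time.

Consider equal rates, and let $\gamma\to\infty$ first. A delay $O(\log\gamma)$ with a constant independent of $B$ is attainable for the system in Theorem 6.1(c) exactly when $R=\Omega(\log\log B)$. Under Assumption 4.1, it is attainable exactly when $R=\Omega(\log B)$.

The upper bounds in Theorems 6.1 and 6.2 follow from Lemma 5.1, the three probes and (2). The lower bounds are proved in the appendices.

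For balls, the idea is to spread the normal means over a curved piece of the boundary of $\mathcal C$. The difference between this law and a shifted copy is almost invisible to a protocol with fewer than about $r_l\log B$ bits. Its $j$-fold tensor power is almost invisible with $j$ times as many bits. The alarm probability over $n$ periods is therefore close to a polynomial of degree about $n/\kappa$ in the law of the data. This degree limits how small the false alarm probability can be.

## 7 Examples

**One uncertain entry.** Let the columns be $(1,0,1,0)^T$, $(0,1,0,1)^T$ and $(1,h,0,0)^T$, with $h\in[-1,1]$. Worker 1 reads the first two meters, and worker 2 reads the last two. Then
$$\mathcal C=\{\mathbf z:|z_2-z_4|\le|z_1-z_3|\}.\tag{3}$$
This is the system in Theorem 6.1(c).

**Raw forwarding can be almost optimal.** Give each worker $N+1$ meters and a nominal block of rank $N$. Assumption 4.1 holds for all sufficiently small positive radii. Forwarding a rounded sample costs $(N+1)\log B+O(1)$ bits per link. In the regime of Theorem 6.2(b), no protocol improves on forwarding a subsample of the raw data by more than a factor $1+1/N+o(1)$.

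## 8 Conclusion

The shape of the uncertainty set determines how much communication robust OCD needs. For balls, interaction and joint coding across samples give no first-order gain, in the regime of Theorem 6.2(b), over sending local state estimates and making one comparison. For polytopes, exponentially fewer bits suffice.

These are worst-case results, and they do not charge for computation. Three questions remain open:

- closing the factor $\log(2\kappa_P)$ in Theorem 6.1;
- finding the leading constant outside the regime of Theorem 6.2(b);
- finding the trade-off for finite $B$ when the matrix is fixed.

## A Definitions and Basic Facts

Fix a worker $l$. Write $\mathbf z=(\mathbf x,\mathbf x')$, where $\mathbf x$ contains that worker's coordinates.

**Definition A.1.** A *$C$-bit test* on $j$ vectors is a probabilistic mixture of indicators of unions of at most $2^C$ disjoint measurable rectangles $E\times E'$. Here $E$ constrains $(\mathbf x_1,\dots,\mathbf x_j)$, and $E'$ constrains $(\mathbf x'_1,\dots,\mathbf x'_j)$.

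A test remains a test when its arguments are fixed, translated, rescaled or set equal. It also remains a test when averaged over independent additive noise.

Merge the master with all workers other than $l$. Fix the history and the shared randomness. The observations in the next $n$ periods that produce a given transcript on link $l$ form a rectangle. On this rectangle, the alarm depends only on the merged party's observations. Hence, given the history, the probability of an alarm in these periods is an $nR_l$-bit test of the observations. So is the probability of no alarm.

**Fact A.2.** Let $K$ be a kernel supported on $\mathcal X\times\mathcal X'$, with $L^2$ operator norm $\|K\|_{\rm op}$ for Lebesgue or counting measure. Every $C$-bit test $p$ satisfies
$$\Big|\int pK^{\otimes j}\Big|\le2^{C/2}\Big(\|K\|_{\rm op}\sqrt{|\mathcal X||\mathcal X'|}\Big)^j .$$

*Proof.* A rectangle $E\times E'\subset\mathcal X^j\times\mathcal X'^j$ contributes at most $\|K\|_{\rm op}^j\sqrt{|E||E'|}$. Sum over the disjoint rectangles and apply Cauchy–Schwarz. ∎

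**Fact A.3.** Let $\mathbf n$ be a standard Gaussian vector independent of a random element $W$. Let $\|\mathbf v(W)\|\le V$ and $0\le f\le1$. If $\mathbb Ef(W,\mathbf n+\mathbf v(W))\ge e^{-A}$, where $A,V>0$, then
$$\mathbb Ef(W,\mathbf n)\ge\exp\big(-(\sqrt A+V/\sqrt2)^2\big).$$

*Proof.* Hölder's inequality for the Gaussian likelihood ratio gives $e^{-A}\le(\mathbb Ef(W,\mathbf n))^{u/(1+u)}e^{uV^2/2}$ for every $u>0$. Take $u=\sqrt{2A}/V$. ∎

In Appendices A–C, consider a detector with $\mathrm{FAP}\ge\gamma$ and $\mathrm{ADD}=d<\infty$. Note that $d\ge1$. Fix $0<\varepsilon\le1/2$, and put $n=\lceil(1+\varepsilon)d\rceil$.

**Fact A.4.** Let $P$ be a law on attacked means, and let $\Pi$ be a law on $n$-tuples of normal means. Suppose that every $nR_l$-bit test of the observations with expectation at least $\varepsilon/2$ under means $P^{\otimes n}$ has expectation at least $e^{-\Gamma}$ under means $\Pi$. Then $\ln\gamma\le\ln n+\Gamma$.

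*Proof.* The laws of histories of a given length are mutually absolutely continuous. Apply Markov's inequality and then Fubini's theorem. After almost every history without an alarm, means drawn from $P^{\otimes n}$ cause an alarm within $n$ periods with probability at least $1-d/n\ge\varepsilon/2$.

Now draw successive blocks of means independently from $\Pi$. Each block has conditional alarm probability at least $e^{-\Gamma}$, so $\mathbb ET\le ne^\Gamma$. This expectation is an average over normal sequences, so it is at least $\gamma$. ∎

Given $b\ge1$, define $k=\min\{n,\lceil nR_l/b\rceil\}$. Then
$$\frac nk\le\max\{1,b/R_l\}\le b,\qquad k\le\frac n{\max\{1,b/R_l\}}+1.\tag{4}$$
Every $J\subset\{1,\dots,n\}$ with $|J|>k$ satisfies $nR_l\le b|J|$. Since $\binom nj\le(en/j)^j$, we also have, for $u\ge0$,
$$\sum_{|J|>k}u^{|J|}\le\sum_{j\ge1}(ebu)^j.\tag{5}$$

## B Complete Proof of Theorem 6.2

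We prove three lemmas and then combine them. The letter $c$ denotes positive constants that may change between occurrences and may depend on $\varepsilon$.

**Lemma B.1.** Suppose that Assumption 4.1 holds. There is a unit vector $\mathbf e$ such that, for all large $B$, some law $P_0$ on $\mathbb R^M$ has the following properties. Write $P_s$ for its translate by $s\mathbf e$.

(i) For $-1\le s\le0$, the law $P_s$ is supported on normal means. For $1\le\rho\le\log B$ and $\rho'=(1+\varepsilon)\rho$, the law $P_{\rho'}$ is supported on attacked means.

(ii) Put $b=(1-\varepsilon)r_l\log B$ and $\beta=cB^{-\varepsilon^2/9}$. For all $j\ge1$, all $bj$-bit tests $p$ and all real $s_1,\dots,s_j$,
$$\Big|\int p\ d\bigotimes_{t=1}^j(P_{s_t}-P_0)\Big|\le\prod_{t=1}^j\beta(1+|s_t|).$$

*Proof.* Write $r=r_l$. We work at unit scale and multiply by $B$ at the end.

*Step 1: a boundary point.* Each $\mathbf A_\sigma-\mathbf G^{-1}$ is nonzero and positive semidefinite. Distinct quadratic forms agree only on a closed null set. We can therefore choose $\mathbf w^*$ such that $\Psi(\mathbf w^*)>\mathbf w^{*T}\mathbf G^{-1}\mathbf w^*$ and $\Psi$ equals a single form $\mathbf w^T\mathbf A\mathbf w$ near $\mathbf w^*$. Put
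$$\mathbf z^*=\bar{\mathbf H}\mathbf G^{-1}\mathbf w^*+(\mathbf x_\perp,\mathbf x'_\perp),$$
with nonzero vectors $\mathbf x_\perp\in\ker\bar{\mathbf H}_l^T$ and $\mathbf x'_\perp\in\ker\bar{\mathbf H}_{-l}^T$. Both kernels are nontrivial by Assumption 4.1. Choose the lengths so that $\|\mathbf z^*\|^2=\Psi(\mathbf w^*)$. By homogeneity, we may assume $\|\mathbf z^*\|=1/2$.

We have $\bar{\mathbf H}^T\mathbf z^*=\mathbf w^*$. By Lemma 4.2, near $\mathbf z^*$ the set $\mathcal C$ equals $\{F\le0\}$, where
$$F(\mathbf z)=\|\mathbf z\|^2-\mathbf z^T\bar{\mathbf H}\mathbf A\bar{\mathbf H}^T\mathbf z=f(\mathbf x)+g(\mathbf x')-2\mathbf x^T\bar{\mathbf H}_l\mathbf A\bar{\mathbf H}_{-l}^T\mathbf x' .$$
Here $f(\mathbf x)=F(\mathbf x,0)$, $g(\mathbf x')=F(0,\mathbf x')$ and $F(\mathbf z^*)=0$.

*Step 2: coordinates.* The matrix of the cross term has rank $r$, because $\mathbf A\bar{\mathbf H}_{-l}^T$ maps onto $\mathbb R^N$. Write the cross term as $\langle\mathbf U\mathbf x,\mathbf U'\mathbf x'\rangle$. The matrices $\mathbf U$ and $\mathbf U'$ each have $r$ independent rows, which lie in the ranges of $\bar{\mathbf H}_l$ and $\bar{\mathbf H}_{-l}$ respectively.

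At $\mathbf z^*$, the gradients of $f$ and $g$ have nonzero components $2\mathbf x_\perp$ and $2\mathbf x'_\perp$ orthogonal to these ranges. Hence $(\mathbf u,f)=(\mathbf U\mathbf x,f(\mathbf x))$ and $(\mathbf u',g)=(\mathbf U'\mathbf x',g(\mathbf x'))$ extend to smooth coordinate systems on small balls $\mathcal X$ and $\mathcal X'$ around the two parts of $\mathbf z^*$. The Jacobians are bounded above and away from zero. In these coordinates,
$$F=\langle\mathbf u,\mathbf u'\rangle+f+g.$$

Write $\nabla F(\mathbf z^*)=g_0\mathbf e$, with $g_0>0$ and $\|\mathbf e\|=1$. Shrink the balls so that three conditions hold on a convex neighborhood of the closure of $\mathcal X\times\mathcal X'$:

- $\|\mathbf z\|<1$;
- $\mathcal C$ coincides with $\{F\le0\}$;
- $\|\nabla F-g_0\mathbf e\|\le\varepsilon g_0/6$.

Let $\chi(\mathbf z)=\chi_1(\mathbf x)\chi_2(\mathbf x')$ be a smooth nonnegative cutoff, compactly supported in $\mathcal X\times\mathcal X'$ and positive at $\mathbf z^*$.

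*Step 3: an operator bound.* We claim that every Schwartz function $h$ on $\mathbb R$ satisfies
$$\|\chi\,h(F)\|_{\rm op}\le c\sup_{\omega\ne0}|\hat h(\omega)|\,|\omega|^{-r/2}.\tag{6}$$
Pair the kernel with two functions of unit $L^2$ norm. Change coordinates and integrate out the unused coordinates, which range over bounded sets. The pairing becomes
$$\int a_1(\mathbf u,f)\,a_2(\mathbf u',g)\,h(\langle\mathbf u,\mathbf u'\rangle+f+g),$$
where $a_1,a_2$ are compactly supported and have $L^2$ norms at most $c$. Let $\tilde a_1,\tilde a_2$ be their Fourier transforms in the last variable, taken with the positive sign. Fourier inversion of $h$ turns the pairing into
$$\frac1{2\pi}\int\hat h(\omega)\iint\tilde a_1(\mathbf u,\omega)\,\tilde a_2(\mathbf u',\omega)\,e^{i\omega\langle\mathbf u,\mathbf u'\rangle}\,d\mathbf u\,d\mathbf u'\,d\omega .$$
By Plancherel's theorem in $\mathbb R^r$, the inner integral has modulus at most
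$$(2\pi/|\omega|)^{r/2}\,\|\tilde a_1(\cdot,\omega)\|_2\,\|\tilde a_2(\cdot,\omega)\|_2.$$
Cauchy–Schwarz and Plancherel in $\omega$ now give (6).

*Step 4: the law.* Let $\psi$ be a smooth probability density supported in $[-B^{-2},0]$. Let $K=\chi\psi(F)/Z$, where $Z$ normalizes the integral to 1. Let $P_0$ be the law of $B\mathbf z$ when $\mathbf z$ has density $K$.

Since $\nabla F\ne0$, the image of $\chi\,d\mathbf z$ under $F$ has a continuous density that is positive at 0. Thus $Z\ge1/c$ for large $B$. Integrating along $\mathbf e$ also gives $\int_{\mathcal X\times\mathcal X'}|h(F)|\le c\|h\|_1$ for every integrable $h$.

Let $\mathbf z$ lie in the support of $K$. The function $F$ decreases along $-\mathbf e$, so $B\mathbf z+s\mathbf e$ is normal for $-1\le s\le0$. For $\|\mathbf v\|\le\rho$ and large $B$,
$$F\Big(\mathbf z+\frac{\rho'\mathbf e+\mathbf v}B\Big)\ge-\frac1{B^2}+\frac{g_0}B\Big(\rho'-\rho-\frac\varepsilon6(\rho'+\rho)\Big)\ge-\frac1{B^2}+\frac{g_0\varepsilon\rho}{2B}>0 .$$
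This proves (i).

*Step 5: low and high frequencies.* Put $\eta=\varepsilon/3$ and $\lambda=B^{1-\eta}$. Choose a real Schwartz function $\phi$ with $0\le\hat\phi\le1$ and $\hat\phi=1$ on $[-1,1]$. Put $\phi_\lambda(s)=\lambda\phi(\lambda s)$, and define
$$K_{\rm lo}=\chi\,(\psi*\phi_\lambda)(F)/Z,\qquad K_{\rm hi}=K-K_{\rm lo}.$$
The Fourier transform of $\psi-\psi*\phi_\lambda$ is bounded by 1 and vanishes on $[-\lambda,\lambda]$. Steps 3 and 4 therefore give
$$\|K_{\rm lo}\|_1+\|K_{\rm hi}\|_1\le c,\qquad\|\nabla K_{\rm lo}\|_1\le c\lambda,\qquad\|K_{\rm hi}\|_{\rm op}\le c\lambda^{-r/2}.$$

At unit scale, $P_s-P_0$ splits into a low part and a high part. The low part has $L^1$ norm at most $c\lambda|s|/B=cB^{-\eta}|s|$. The high part is a difference of two translates of $K_{\rm hi}$. Expand the product in (ii) into $2^j$ terms, and consider a term with $i$ high factors.

If $i\le(1-\eta)j$, there are at least $\eta j$ low factors. The $L^1$ bounds show that the term is at most $c^jB^{-\eta^2j}\prod_t(1+|s_t|)$ in modulus.

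If $i>(1-\eta)j$, fix the arguments of the low factors. Expand the high factors into $2^i$ products of translates, and absorb the translations into $p$. Fact A.2 bounds the integral over the high factors by
$$2^i\,2^{bj/2}(c\lambda^{-r/2})^i\le c^jB^{\frac{rj}2\left(1-3\eta-(1-\eta)^2\right)}\le c^jB^{-\eta^2j}.$$
Integrating the low factors costs at most $c^j\prod_t(1+|s_t|)$. Summing the $2^j$ terms proves (ii). ∎

The next lemma uses two classical results (Ransford, 1995).

- *Bernstein's lemma.* A complex polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ has modulus at most $(2|w|+1)^k$ at $w\in\mathbb C$.
- *Two-constants theorem.* Let $q$ be holomorphic on a bounded domain and continuous on its closure. Suppose that $|q|\le M_1$ on the boundary and $|q|\le M_0\le M_1$ on a closed part of it. Then $|q(\zeta)|\le M_0^\varpi M_1^{1-\varpi}$, where $\varpi$ is the harmonic measure of that part at $\zeta$.

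**Lemma B.2.** Fix $\rho\ge1$ and $\varepsilon=1/2$. Take $b$ from Lemma B.1. For large $B$, we have $\ln\gamma\le\ln n+ck$, where $c$ may depend on $\rho$.

*Proof.* Let $p$ be an $nR_l$-bit test. Define
$$\bar p(s_1,\dots,s_n)=\mathbb E\,p\big((\mathbf z_t+s_t\mathbf e+\mathbf n_t^\perp)_{t\le n}\big).$$
Here $\mathbf z_t\sim P_0$, the $\mathbf n_t^\perp$ are standard Gaussian on $\mathbf e^\perp$, and all these vectors are independent.

For $\zeta\in\mathbb C$, let $\mathcal N_\zeta$ be the complex measure with density $(2\pi)^{-1/2}e^{-(s-\zeta)^2/2}$. It has total mass 1. The function $q(\zeta)=\int\bar p\,d\mathcal N_\zeta^{\otimes n}$ is entire. For real $\zeta$, it is the expectation of $p$ under means $P_\zeta^{\otimes n}$. We claim that
$$|q|\le e^{7k}\quad\text{on}\quad\mathcal R=\{-2\le\operatorname{Re}\zeta\le\rho'+1,\ |\operatorname{Im}\zeta|\le1\}.\tag{7}$$

Fix $\zeta\in\mathcal R$, and put $\mu=\mathcal N_{\operatorname{Re}\zeta}$. Since $|d\mathcal N_\zeta/d\mu|\le e^{1/2}$, we can write $\mathcal N_\zeta=(1+h_1+ih_2)\mu$. The functions $h_1,h_2$ are real, have $\mu$-mean zero, and are bounded by 3. Define the polynomial
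$$\Phi(w_1,w_2)=\int\bar p\,d(\mu+\nu)^{\otimes n},\qquad\nu=(w_1h_1+w_2h_2)\mu .$$
On the square $[-1/6,1/6]^2$, the measure $\mu+\nu$ is a probability measure. Hence $0\le\Phi\le1$ there.

Expand $\Phi$ according to the set $J$ of coordinates that carry $\nu$. The term for $J$ is homogeneous of degree $|J|$. Because $\nu$ has total mass zero,
$$\int P_s\,d\nu(s)=\int(P_s-P_0)\,d\nu(s).$$
For $|w_1|,|w_2|\le1$, we have $\int(1+|s|)\,d|\nu|\le c$. If $|J|>k$, average $p$ over the other coordinates and over the perpendicular noise. The result is a $b|J|$-bit test, so Lemma B.1(ii) bounds the term by $(c\beta)^{|J|}$. Since $b\beta\to0$, (5) shows that these terms total at most 1 for large $B$.

The part of $\Phi$ of degree at most $k$ is thus bounded by 2 on the square. Apply Bernstein's lemma in each variable. We obtain
$$|q(\zeta)|=|\Phi(1,i)|\le2\cdot13^{2k}+1\le e^{7k},$$
which proves (7).

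Now suppose that $q(\rho')\ge1/4$, and put $q_0=\max_{[-1,0]}q$. Apply the two-constants theorem to the interior of $\mathcal R$ slit along $[-1,0]$. The slit has harmonic measure $\varpi>0$ at $\rho'$, depending only on $\rho$. Hence $1/4\le q_0^\varpi e^{7k}$.

By Cauchy's estimate, $|q'|\le e^{7k}$ on $[-1,0]$. Since $q\ge0$ there,
$$\int_{-1}^0q(\zeta)\,d\zeta\ge\tfrac14q_0^2e^{-7k}\ge e^{-ck}.$$
Apply Fact A.4 with $P=P_{\rho'}$ and $\Pi=\int_{-1}^0P_\zeta^{\otimes n}\,d\zeta$. ∎

The third lemma does not need Assumption 4.1.

**Lemma B.3.** Let $Q$ be a law on normal means. Let $P$ be a law on attacked means that become normal after subtracting a fixed vector $\mathbf a$ of norm $\rho'$. Suppose that, for every $j\ge1$ and every $bj$-bit test $p$,
$$\Big|\int p\,d(P-Q)^{\otimes j}\Big|\le\beta_1^j,\qquad\text{where }eb\beta_1\le\varepsilon/8.$$
Then
$$\ln\gamma\le\ln n+\frac k2\Big(\rho'+\sqrt{2\ln\frac{8en}{\varepsilon k}}\Big)^2 .$$

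*Proof.* Fix an $nR_l$-bit test of the observations. Let $a(S)$ be its expectation when the means are independent, with law $P$ on $S\subset\{1,\dots,n\}$ and law $Q$ elsewhere. Suppose that $a(\{1,\dots,n\})\ge\varepsilon/2$. Expanding $P=Q+(P-Q)$ gives
$$a(\{1,\dots,n\})=\sum_Jc_J,\qquad c_J=\sum_{S\subset J}(-1)^{|J\setminus S|}a(S).$$
For $|J|>k$, the hypothesis gives $|c_J|\le\beta_1^{|J|}$. By (5), these terms total at most $\varepsilon/4$. Hence
$$\sum_{|J|\le k}\ \sum_{S\subset J}a(S)\ge\varepsilon/4 .$$

This sum has at most $(2en/k)^k$ terms. Choose one of the pairs $(S,J)$ uniformly at random. Then
$$\mathbb Ea(S)\ge e^{-A},\qquad A=k\ln\frac{8en}{\varepsilon k}.$$
Subtract $\mathbf a$ from the means indexed by $S$, and call the resulting law $\Pi$. It is supported on normal tuples and does not depend on the test. The total shift has norm at most $\rho'\sqrt k$. By Fact A.3, the test has expectation at least $\exp(-(\sqrt A+\rho'\sqrt{k/2})^2)$ under means $\Pi$. Fact A.4 completes the proof. ∎

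*Proof of Theorem 6.2.* Only the lower bounds remain. Choose the worker $l$ that maximizes $r_l/R_l$, and take $b$ from Lemma B.1. By (4) and the inequality $\ln u\le u$,
$$\frac nk\le\kappa,\qquad k\le\frac n{(1-\varepsilon)\kappa}+1,\qquad\ln n\le\ln\kappa+\frac n\kappa .$$

For (a), Lemma B.2 gives $\ln\gamma\le\ln\kappa+c(n/\kappa+1)$. If $\gamma\ge(2\kappa)^{c_0}$ and $c_0$ is large, this forces $n=\Omega(\kappa\ln\gamma)$. Since $n\le3d$, the claim follows.

For (b), apply Lemma B.3 with $P=P_{\rho'}$, $Q=P_0$, $\mathbf a=\rho'\mathbf e$ and $\beta_1=\beta(1+\rho')$. Its hypothesis holds eventually, because $b\beta_1\to0$. Since $\rho\to\infty$ and $\ln\kappa=o(\rho^2)$, we obtain
$$\ln\gamma\le\ln\kappa+\frac n\kappa+\Big(\frac n{(1-\varepsilon)\kappa}+1\Big)\frac{(1+\varepsilon+o(1))^2\rho^2}2 .$$
Now use $\ln\kappa+\rho^2=o(\ln\gamma)$ and $d\ge(n-1)/(1+\varepsilon)$. Uniformly over detectors,
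$$d\ge(1-o(1))\,\frac{1-\varepsilon}{(1+\varepsilon)^3}\cdot\frac{2\kappa\ln\gamma}{\rho^2}.$$
Letting $\varepsilon\to0$ finishes the proof. ∎

## C Proof of Theorem 6.1(c)

Use system (3), and let $l$ be the worker with the slower link. Put $W=\lfloor B/(2\rho)\rfloor-2$. For $1\le i,j\le W$, define
$$\mathbf z(i,j)=\rho\,(i,\ i+2,\ j,\ j)^T .$$
These vectors have norm at most $B$. Worker 1's part depends only on $i$, and worker 2's part depends only on $j$.

If $i<j$, then $|i-j+2|\le|i-j|$, so $\mathbf z(i,j)$ is normal.

If $i>j$, the vector lies in the region $z_2-z_4>|z_1-z_3|$, which is disjoint from $\mathcal C$. Its distances to the two bounding hyperplanes are $\rho$ and $\rho(i-j+1)$, so it is attacked. Subtracting $\mathbf a=\frac\rho2(-1,1,1,-1)^T$ projects it orthogonally onto the nearer hyperplane and gives a normal mean. Note that $\|\mathbf a\|=\rho$.

Let $P$ put mass $1/(Z|i-j|)$ on $\mathbf z(i,j)$ for $i>j$. Let $Q$ do the same for $i<j$. The normalizing constant is
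$$Z=\sum_{u=1}^{W-1}\frac{W-u}u\ge W(\ln W-1).$$
The matrix of $P-Q$ has entries $1/(Z(i-j))$ off the diagonal and zeros on it. Hilbert's inequality states that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has operator norm at most $\pi$ (Montgomery & Vaughan, 1974). By Fact A.2, the bound required in Lemma B.3 holds with
$$b=\log\ln W,\qquad\beta_1=\frac{\pi\sqrt{\ln W}}{\ln W-1}.$$

As $B\to\infty$, we have $b\beta_1\to0$, and eventually $\frac12\log\log B\le b\le\log\log B$. Apply Lemma B.3 with $\varepsilon=1/2$ and $\rho'=\rho$. Together with (4), it gives
$$\ln\gamma\le c\,(n/\kappa_P+1)\log(2\kappa_P).$$
For $\gamma\ge(2\kappa_P)^{c_0}$ with $c_0$ large, we conclude that $d\ge n/3=\Omega(\kappa_P\log\gamma/\log(2\kappa_P))$. ∎

## D Proof of Theorem 6.3

The random alarm gives $\mathcal D\le\gamma$. For the converse, consider a detector with $\mathrm{FAP}\ge\gamma$ and $\mathrm{ADD}=d<\infty$ on constant matrices, states and attack vectors.

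Apply Lemma B.1 with $\varepsilon=1/2$ and a large auxiliary range $B'$. Write $\mathbb P_{\mathbf z}$ for the law of the data when the mean is always $\mathbf z$. For $\mathbf z$ in the support of $P_0$, a switch from $\mathbf z$ to $\mathbf z+\rho'\mathbf e$ is an admissible change.

Put $n_1=\lceil2d\rceil$. After almost every history without an alarm, this change causes an alarm within $n_1$ periods with probability at least $1/2$. By Fact A.3, the unchanged mean $\mathbf z$ causes one with probability at least
$$p_1=\exp\Big(-\big(\sqrt{\ln2}+\rho'\sqrt{n_1/2}\big)^2\Big).$$
The expected remaining time under $\mathbb P_{\mathbf z}$ is therefore at most $D_1=n_1/p_1$. This number does not depend on $\mathbf z$ or $B'$. For every integer $n\ge1$,
$$\gamma\le\mathbb E_{\mathbf z}T\le\sum_{j=0}^{n-1}\mathbb P_{\mathbf z}(T>j)+D_1\,\mathbb P_{\mathbf z}(T>n).\tag{8}$$

For $j\le n$, the function $\mathbf z\mapsto\mathbb P_{\mathbf z}(T>j)$ is an $nR_l$-bit test on one vector. Take $B'$ so large that $b\ge nR_l$. By Lemma B.1(ii), the averages of this function under $P_0$ and $P_{\rho'}$ differ by at most $\beta(1+\rho')$. Every mean in the support of $P_{\rho'}$ gives $\mathbb ET\le d$. Averaging (8) over $P_0$ therefore yields
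$$\gamma\le d+\frac{D_1d}n+(n+D_1)\,\beta(1+\rho').$$
Let $B'\to\infty$, so that $\beta\to0$, and then let $n\to\infty$. This gives $d\ge\gamma$. ∎
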